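\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Fair Kidney Exchange without Lotteries:\\ Convexity and Priority Points in Sparse Random Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
Zhang, Dai, and Li equalize the transplant rates of protected groups within each sensitization level by drawing the exchange plan from a lottery. This guarantee holds in expectation, while a program carries out only one plan. With three-way exchanges the difference can be extreme: on some compatibility graphs a fair lottery loses no transplants, but every nearly efficient plan serves almost only one group at some level. We prove that this does not happen in random pools, dense or sparse, provided that every nonzero compatibility probability is much larger than $1/N$, where $N$ is the pool size. For every fixed cycle cap, the set of outcomes of single plans is asymptotically convex, so one plan reproduces the group counts and utility of any lottery up to $o(N)$. If patient benefits have densities of bounded variation, then fixed priority points, which can be learned from one past pool, make every optimizer of the ordinary clearing problem asymptotically fair and as efficient as the best fair lottery. In sparse pools, the price of fairness is then of the order of the squared disparity that it removes. The proofs rest on an interpolation that splits vertices in two and rejoins the halves across pools.
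\end{abstract}

\section{Introduction}

\subsection{Lotteries in kidney paired donation}

A kidney paired donation (KPD) program enrolls patients whose willing donors are incompatible with them. It selects disjoint cycles, usually of two or three pairs, in which each donor gives to the next patient. Maximizing total utility can leave some groups with much lower transplant rates than others, and a standard remedy is to randomize over exchange plans \citep{roth2005,farnadi2021,chang2026}.

\citet{zhang2025} apply this remedy to protected features such as race and gender. Their \emph{calibration} criterion asks that the protected groups have equal expected selection rates at each sensitization level. They compute an optimal calibrated lottery by cutting planes, and they bound its price of fairness \citep{bertsimas2011} in dense random graphs.

Their stated aim is to achieve equal access in practice, and this raises two further questions. A lottery can be calibrated although none of the plans that it draws is close to calibrated. \emph{Can the plan that is actually carried out be made fair at the same price?} Programs also commonly express their priorities as points added to the objective of an integer program. \emph{Can a fixed table of points do the work of the lottery?}

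\subsection{Dense and sparse pools}

The random graph theory of fairness in KPD has concentrated on constant compatibility probabilities \citep{ashlagi2014,dickerson2014,mcelfresh2018,zhang2025}. Pairs of the same type are then interchangeable, and the clearing problem reduces to a linear program over type frequencies. Two plans can be mixed by running each on a part of the pool. In the same spirit, \citet{csaji2026} round fractional exchanges to integral ones when the compatibility probabilities are fixed.

Actual pools contain many highly sensitized patients and are much sparser \citep{ashlagi2012,mcelfresh2018}. Among $1000$ pairs with compatibility probability $0.02$, a pair lies in about four three-way cycles on average. The linear program does not describe such a pool. Dividing the pool also fails, because a random division into halves destroys three quarters of the three-way cycles. The clearing problem is now a sparse random set packing problem, for which replica symmetry breaking is predicted above a constant density \citep{lucibello2014}. We therefore need an argument that does not solve for the optimum.

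\subsection{Removing randomization in other allocation problems}

For two-way exchanges, dependent rounding of matchings nearly preserves a fixed number of linear objectives on every graph \citep{chekuri2011}. It uses the fact that two matchings differ along paths and cycles, which can be cut cheaply. Two packings of triples can differ along an expander, and Proposition~\ref{prop:worst} shows that no comparable rounding exists for them.

For deceased donors, \citet{bertsimas2013} derive a point system from the dual multipliers of fairness constraints on historical data. We use their recipe. \citet{okada2026} replaces mixtures of priority rankings by one list of tiers, also for deceased donors. In both settings each organ goes to one patient, and the obstacle created by three-way cycles is absent.

\subsection{Our contributions}

First, we prove that the outcomes of single plans in a random pool form an asymptotically convex set (Theorem~\ref{thm:convex}). The result covers every fixed cycle cap, and it allows the compatibility probabilities of different types to decay at different rates. It implies that one plan, calibrated up to the rounding error of a single patient, has the same asymptotic price as the best calibrated lottery (Theorem~\ref{thm:single}).

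Second, we prove that the limiting optimum is differentiable in the priority points when patient benefits have regular densities. Selection rates therefore cannot jump as the points vary, and one multiplier per sensitization level implements the optimal fair outcome (Theorem~\ref{thm:points}).

Third, we show that in sparse pools the price of fairness is bounded above and below by constant multiples of the squared disparity of the efficient plan (Theorem~\ref{thm:quadratic}).

Our method belongs to the interpolation tradition of \citet{guerra2002} and \citet{bayati2013}. It is closest to \citet{salez2016}, who re-pairs half-edges to prove convergence, and concavity in the degree law, for a class of graph parameters. We borrow his schedule of random pairings. His hypothesis concerns the effect of adding an edge, and it fails for packing problems. The new step is to identify \emph{halves of vertices}, an operation whose cost has the required sign for any cycle types and any Lipschitz objective. To pass from graphs to hypergraphs we adapt an estimate of \citet{riordan2022}. All proofs are in the supplementary material.

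\section{Review of the KPD program with a calibration constraint}

\subsection{Exchange plans and lotteries}

Let $G=(V,E)$ be the directed compatibility graph on $N$ pairs, and fix a cycle cap $k\ge2$. A \emph{plan} $F$ is a set of vertex-disjoint cycles of length at most $k$. Its utility is $u(F)=\sum_{c\in F}u(c)$. Each patient has a protected feature $A\in\{0,1\}$ and one of $M$ sensitization levels. Let $V_{aj}$ be the set of pairs with $A=a$ at level $j$, and let $V(F)$ be the set of pairs covered by $F$. The \emph{gap} of $F$ at level $j$ is
\[
\gamma_j(F)=\frac{|V(F)\cap V_{1j}|}{|V_{1j}|}-\frac{|V(F)\cap V_{0j}|}{|V_{0j}|}.
\]
The program of \citet{zhang2025} optimizes over probability distributions $\delta$ on plans:
\begin{equation}\label{eq:lottery}
\Opt^{\rm lot}=\max_\delta\ \E_\delta u(F)\quad\text{subject to}\quad|\E_\delta\gamma_j(F)|\le l_j,\quad 1\le j\le M.
\end{equation}
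They suggest the two tolerances $l_j=1/(2|V_{0j}|)$ and $l_j=1/(2|V_{1j}|)$.

\subsection{Single plans and point systems}

We compare \eqref{eq:lottery} with two deterministic rules. The first imposes the constraint on the plan itself, with the sum of the two suggested tolerances:
\begin{equation}\label{eq:single}
\Opt^{\rm det}=\max_F\ u(F)\quad\text{subject to}\quad|\gamma_j(F)|\le\frac1{2|V_{0j}|}+\frac1{2|V_{1j}|},\quad 1\le j\le M.
\end{equation}
This tolerance is half the change caused by moving one transplant between the groups. The second rule has no fairness constraint. It gives $\theta_t$ points to each pair $v$ of type $t(v)=t$ and solves
\begin{equation}\label{eq:points}
\Opt(\theta)=\max_F\Big\{u(F)+\sum_{v\in V(F)}\theta_{t(v)}\Big\}.
\end{equation}

On general graphs, neither rule can replace the lottery.

\begin{proposition}\label{prop:worst}
Let $k=3$ and $M=2$, and let utility be the number of transplants. There are arbitrarily large graphs with the following two properties. A fair coin toss between two maximum plans has expected gap zero at both levels. Every plan with at least $1-\varepsilon$ times the maximum utility has $|\gamma_2(F)|\ge1-282\varepsilon$.
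\end{proposition}

The construction uses the familiar fact that large independent sets of a bipartite expander lie mostly on one side; see \citet{axenovich2021} for related extremal questions. A positive result must therefore use the randomness of the pool.

\section{Convexity of outcomes under random graph models}\label{sec:convex}

\subsection{Model formulation}

Let $T$ be a finite set of types. A type records the protected feature, the sensitization level, and any other attributes, such as blood types. The pool $G_N$ has $N_t$ pairs of type $t$, where $N_t/N\to m_t>0$ in probability. Given the types, an edge from a pair of type $s$ to a pair of type $t$ is present with probability $p_{st}=p_{st}(N)$. Each pair $v$ of type $t$ also has a \emph{benefit score} $w_v\in(0,1]$ with law $\nu_t$. All edges and scores are conditionally independent.

A \emph{template} is a sequence of between $2$ and $k$ types, taken up to rotation. A cycle $c$ with template $\tau$ has utility
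\[
u(c)=g_\tau+\sum_{v\in c}w_v,
\]
where $g_\tau\ge0$ is fixed. Taking $g_\tau=0$ and $w_v=1$ counts transplants. We use the following conditions.

\begin{itemize}
\item[(A1)] $\min\{Np_{st}:p_{st}>0\}\to\infty$.
\item[(A2)] For every template $\tau=(t_1,\dots,t_\ell)$, the limit $\kappa_\tau=\lim_N N^{\ell-1}p_{t_1t_2}p_{t_2t_3}\cdots p_{t_\ell t_1}$ exists in $[0,\infty]$.
\end{itemize}

Condition (A2) always holds along a subsequence. We call $\tau$ \emph{abundant} if $\kappa_\tau=\infty$, \emph{scarce} if $\kappa_\tau<\infty$, and \emph{active} if $\kappa_\tau>0$. With constant probabilities, every active template is abundant. If $k=3$ and all probabilities are of order $N^{-2/3}$, every template is scarce, and a pair lies in a bounded expected number of cycles. If only highly sensitized patients have probabilities of order $N^{-2/3}$, abundant and scarce cycles compete for the same pairs. All three cases are covered.

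Limits of random quantities, including $o(\cdot)$ terms, are in probability. Unmarked norms and distances are $\ell_1$, and sets converge in Hausdorff distance.

\subsection{One plan reproduces any lottery}

Let $z(F)$ be the vector that counts the cycles of $F$ by template. The \emph{outcome} of $F$ is $O(F)=(z(F),u(F))$. It determines the number of selected patients of every type.

\begin{theorem}\label{thm:convex}
Under {\rm(A1)},
\begin{equation}\label{eq:convex}
\sup_\delta\ \min_F\ \big\|O(F)-\E_{F'\sim\delta}\,O(F')\big\|=o(N),
\end{equation}
where $\delta$ ranges over all lotteries on the plans of $G_N$. If {\rm(A2)} also holds, then $\{O(F)/N: F\text{ a plan}\}$ converges to a deterministic compact convex set $\mathcal K$.
\end{theorem}

The lottery in \eqref{eq:convex} may depend on the whole realized graph. The theorem is not specific to calibration. It applies to any continuous objective in the utility and the selection rates of finitely many groups, such as sensitization classes, hospitals, or intersections of protected features.

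The idea is to compare one pool with two separate pools of half its size, scaled to have the same number of cycles per pair. The separate pools can pursue different outcomes, so their union attains the average of the two. We show that the single pool does at least as well. Split each vertex into two halves and divide its cycles between them at random. Let $d_x$ be the loss from forbidding the use of half $x$. Identifying halves $x$ and $x'$ then costs exactly $\min(d_x,d_{x'})$. The minimum is a positive semidefinite kernel, so on average it is no more costly to rejoin halves across the two pools than within them. Rejoining within the pools restores their disjoint union, and rejoining across them produces the single pool.

\section{Price of fairness without lotteries}

Throughout this section we assume (A1), (A2), and the following condition.
\begin{itemize}
\item[(A3)] We have $T=\mathcal X\times\{0,1\}$, where the first coordinate is a \emph{clinical type} that includes the sensitization level, and the second is $A$. The probabilities $p_{st}$ depend only on the clinical types. Every level occurs in some active template.
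\end{itemize}
As in \citet{zhang2025}, the protected feature may be correlated with the clinical type. The last requirement excludes levels at which only $o(N)$ patients can be matched.

Let $\rho_{aj}=\lim|V_{aj}|/N$. For $\lambda\in\R^M$, define points for the types at level $j$ by
\[
\theta_t(\lambda)=\begin{cases}\lambda_j/\rho_{1j},&\text{if }t\text{ has }A=1,\\-\lambda_j/\rho_{0j},&\text{if }t\text{ has }A=0.\end{cases}
\]
By Theorem~\ref{thm:convex}, the limits $h(\theta)=\lim\Opt(\theta)/N$ and $\Phi(\lambda)=h(\theta(\lambda))$ exist and are convex functions.

\subsection{A single calibrated plan}

\begin{theorem}\label{thm:single}
The minimizers of $\Phi$ form a nonempty compact set. For any nonnegative tolerances $l_j\to0$,
\[
\lim_{N\to\infty}\frac{\Opt^{\rm det}}N=\lim_{N\to\infty}\frac{\Opt^{\rm lot}}N=\min_\lambda\Phi(\lambda).
\]
Hence both programs have the limiting price of fairness $\mathrm{PoF}=1-\min\Phi/\Phi(0)$.
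\end{theorem}

The proof also gives an asymptotically optimal lottery whose expected gaps are exactly zero and whose every draw has gaps at most twice the tolerance in \eqref{eq:single}.

\subsection{Priority points and their estimation}

Convexity does not by itself justify a point system. If the relevant face of $\mathcal K$ is flat, the same points support both fair and unfair plans. The following condition rules this out.
\begin{itemize}
\item[(A4)] Each $\nu_t$ has a density whose total variation, as a function on $\R$, is at most $b<\infty$.
\end{itemize}

\begin{theorem}\label{thm:points}
Assume also {\rm(A4)}, and let $\Theta^*=\{\theta(\lambda):\lambda\text{ minimizes }\Phi\}$.
\begin{itemize}
\item[{\rm(a)}] The function $h$ is continuously differentiable. For fixed $\theta$, every plan within $o(N)$ of optimal in \eqref{eq:points} covers $N\partial_th(\theta)+o(N)$ pairs of type $t$.
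\item[{\rm(b)}] Let $\theta_N$ be possibly random points with $\dist(\theta_N,\Theta^*)\to0$. Every plan $F_N$ within $o(N)$ of optimal in \eqref{eq:points} with $\theta=\theta_N$ satisfies
\[
\max_j|\gamma_j(F_N)|\to0,\qquad u(F_N)/N\to\min\Phi.
\]
\item[{\rm(c)}] On a historical pool with the same law, let $\hat\lambda$ minimize $\max_F\{u(F)/N+\langle\lambda,\gamma(F)\rangle\}$. Form the points $\theta(\hat\lambda)$ with that pool's group frequencies in place of $\rho_{aj}$. These points satisfy the hypothesis of {\rm(b)}.
\end{itemize}
\end{theorem}

By linear programming duality, $N\hat\lambda$ is a vector of optimal multipliers for \eqref{eq:lottery} with $l_j=0$. A program can therefore solve the lottery problem once, publish the resulting points, and use its usual clearing algorithm on later pools. The guarantee does not depend on how the solver breaks ties. If the objective is the number of transplants, drawing scores uniformly from $[1-\varepsilon,1]$ gives (A4) and changes the utility of any plan by at most $\varepsilon N$.

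Some condition on the scores is necessary. Take two clinical types at different levels, with frequencies $1/3$ and $2/3$, each divided evenly between the groups. Let them be compatible only with each other, with constant probability, and let utility count transplants. An efficient plan covers about half of the larger type. Whatever the points are, it can fill almost all these places from a group with weakly more points, which gives a gap close to one.

\subsection{Matching bounds for the price of fairness}

By Theorem~\ref{thm:points}(a), the gap vector of every utility-maximizing plan converges to $\Delta=\nabla\Phi(0)$. This is the disparity that an audit of the unconstrained program would find.

\begin{theorem}\label{thm:quadratic}
Under {\rm(A1)--(A4)}, $\mathrm{PoF}\ge c\|\Delta\|_2^2$. Suppose in addition that no template is abundant, that $g_\tau\ge g_0>0$ for all $\tau$, and that $g_\tau$ and $\nu_t$ do not depend on protected features. Then
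\[
c\|\Delta\|_2^2\le\mathrm{PoF}\le C\|\Delta\|_2^2.
\]
The positive constants depend only on $k$, $|T|$, $b$, $g_0$, an upper bound on the $g_\tau$, a positive lower bound on the $m_t$, and positive upper and lower bounds on the finite nonzero $\kappa_\tau$.
\end{theorem}

In the dense model of \citet{zhang2025}, a nonzero disparity can often be removed at no asymptotic cost, by exchanging clinically identical patients. Under (A4), the price is zero only when there is no disparity to remove. In sparse pools, a small disparity is still cheap to remove, because its cost is of second order.

\section{Discussion}

For three-way exchanges, lotteries can be essential to group fairness on a particular graph, but they have no first-order advantage in the random pools studied here. The results have several limits. They concern finitely many groups, so they do not remove the need for lotteries in individual fairness. They give no convergence rate and no closed formula for $\mathcal K$, and they assume that the clearing problem can be solved nearly optimally. Finally, (A1) excludes probabilities of order exactly $1/N$, as in \citet{ashlagi2012}. In that regime a positive fraction of the scarce cycles can share edges, and we do not know whether convexity persists.

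\newpage
\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
\huge\bfseries Supplementary material
\end{center}

\bigskip

Section~\ref{app:hyper} proves convexity for a random hypergraph. Section~\ref{app:graph} transfers it to compatibility graphs. Section~\ref{app:fair} proves the results on fairness.

\section{Proofs for random hypergraphs}\label{app:hyper}

A \emph{hyperedge} has a template and one \emph{slot} for each position of that template. A hypergraph $\HH$ consists of finitely many hyperedges, with each slot attached to a vertex. A \emph{packing} is a set of hyperedges whose slots are attached to pairwise distinct vertices. Let $Z(\HH)$ be the set of template-count vectors of packings. For a $1$-Lipschitz function $f$, put
\[
X_f(\HH)=\max_{z\in Z(\HH)}f(z).
\]
Every subset of a packing is a packing. Hence adding, deleting, or reattaching one hyperedge moves $Z(\HH)$ by at most $1$ in Hausdorff distance, and changes $X_f$ by at most $1$. We use this fact repeatedly.

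\begin{lemma}\label{lem:average}
Fix a set of hyperedges, and attach each slot $s$ independently to a vertex with law $a_s$. Let $I,I'$ be disjoint sets of $r$ vertices such that every $a_s$ is constant on $I$ and constant on $I'$. Obtain $a_s'$ from $a_s$ by replacing its values on $I\cup I'$ by their average. Then
\[
\E_{a'}X_f\ge\E_aX_f-Cr^{2/3}
\]
for every $1$-Lipschitz $f$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
\textbf{Step 1: Splitting vertices.}
Replace each vertex of $I\cup I'$ by two \emph{halves}, each with half of its probability under every $a_s$. This gives two sides of $2r$ halves. Attach the slots. For a matching $P$ on the halves, let $X(P)$ be the value of $X_f$ after the two members of each pair of $P$ are identified.

Identifying two halves adds their probabilities. If $P$ is a perfect matching with no pair across the sides, then $X(P)$ has the law of $X_f$ under $a$. If $P$ is a perfect matching with every pair across the sides, then $X(P)$ has the law of $X_f$ under $a'$. It thus suffices to fix the attachments and compare uniformly random perfect matchings of these two kinds.

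\medskip\noindent\textbf{Step 2: The cost of one identification.}
Fix a partial matching $P$. For an unmatched half $x$, let $X(P)-d_x$ be the maximum of $f$ over packings that respect the identifications in $P$ and do not use $x$. Deleting the hyperedge that uses $x$ from an optimal packing shows that $0\le d_x\le1$. A packing survives the identification of $x$ and $x'$ exactly when it avoids at least one of them. Therefore
\begin{equation}\label{eq:min}
X(P)-X(P+xx')=\min(d_x,d_{x'})=\int_0^1 1_{\{d_x>s\}}1_{\{d_{x'}>s\}}\,ds.
\end{equation}
Suppose that each side has at least $q\ge2$ unmatched halves. Let $\alpha(s)$ and $\beta(s)$ be the proportions of these with $d_x>s$ on the two sides. A uniform pair across the sides has mean cost $\int\alpha\beta$. A uniform pair of distinct halves on the first side has mean cost at least $\int\alpha^2-1/q$, and the same holds with $\beta$ on the second side. Since $\alpha\beta\le(\alpha^2+\beta^2)/2$, we obtain
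\begin{equation}\label{eq:onestep}
\E[\text{cost of a cross pair}]\le\E[\text{cost of a pair within a side chosen by a fair coin}]+1/q.
\end{equation}

\medskip\noindent\textbf{Step 3: Interpolation.}
By \eqref{eq:min}, all values $X(P)$ lie in an interval of length $2r$, so we may assume that $r$ is large. Put $L=\lceil r^{2/3}\rceil$ and $n_0=2r-2L$. Let $B_j$ count the heads among the first $j$ tosses of a fair coin. For $0\le j\le n_0$, let $P_j$ be a uniform matching with $B_j$ pairs within the first side, $j-B_j$ pairs within the second, and $n_0-j$ cross pairs. If there is no such matching, set $P_j=\emptyset$.

Fix $j<n_0$. By Hoeffding's inequality, $|2B_j-j|\le L$ except with probability $2\exp(-r^{1/3}/4)$. On this event, take a uniform matching with the counts of $P_j$ but one cross pair fewer. It leaves more than $L$ halves unmatched on each side. By symmetry, adding a uniform cross pair gives the law of $P_j$. Adding a uniform pair within the side selected by the next toss gives the law of $P_{j+1}$. Hence \eqref{eq:onestep} yields
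\[
\E X(P_{j+1})\le\E X(P_j)+1/L+4r\exp(-r^{1/3}/4).
\]
Summing gives $\E X(P_{n_0})\le\E X(P_0)+O(r^{1/3})$. Completing $P_{n_0}$ uniformly to a perfect matching within the sides cannot increase $X$. Completing $P_0$ uniformly to a perfect matching across the sides decreases $X$ by at most $2L$. These completions have the two laws in Step 1.
\end{proof}

Call nonnegative vectors $m=(m_t)$ and $\Lambda=(\Lambda_\tau)$ \emph{admissible} if $\Lambda_\tau=0$ whenever $\tau$ contains a type with $m_t=0$. The random hypergraph $\HH_n(m,\Lambda)$ has $\lceil nm_t\rceil$ vertices of type $t$ and, independently for each $\tau$, a Poisson number of hyperedges of template $\tau$ with mean $n\Lambda_\tau$. Each slot is attached to an independent uniform vertex of its type.

\begin{lemma}\label{lem:pool}
Let $(m^1,\Lambda^1)$ and $(m^2,\Lambda^2)$ be admissible. Let $n=n_1+n_2$ with $1/2\le n_1/n_2\le2$, and put $(m,\Lambda)=\sum_i(n_i/n)(m^i,\Lambda^i)$. For every $1$-Lipschitz $f$,
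\[
\E X_f(\HH_n(m,\Lambda))\ge\E X_f\big(\HH_{n_1}(m^1,\Lambda^1)\sqcup\HH_{n_2}(m^2,\Lambda^2)\big)-Cn^{4/5},
\]
where the two parts are independent and $C$ depends only on the two parameter pairs.
\end{lemma}

\begin{proof}
We may assume that $n$ is large. In the disjoint union, the number of hyperedges of template $\tau$ is already Poisson with mean $n\Lambda_\tau$. We change the attachment laws one type at a time. There are $O(n)$ slots in expectation, so changing each law by at most $\varepsilon$ in total variation changes $\E X_f$ by $O(\varepsilon n)$.

Fix a type. Let $W^1,W^2$ be its vertex sets in the two parts, and put $w=|W^1|+|W^2|$. We want every slot of this type to be uniform on $W^1\cup W^2$. If one set is empty, admissibility shows that this already holds. Otherwise both sets have size of order $n$. Choose an integer $J$ with $w^{1/4}\le2^J<2w^{1/4}$, and put $r=\lfloor w/(2^J+1)\rfloor$. Since
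\[
\lfloor|W^1|/r\rfloor+\lfloor|W^2|/r\rfloor>w/r-2\ge2^J-1,
\]
there are $2^J$ disjoint blocks of $r$ vertices, each inside $W^1$ or $W^2$. They miss $O(n^{3/4})$ vertices. At cost $O(n^{3/4})$, replace the uniform law on $W^i$ by the uniform law on the union of the blocks inside $W^i$.

Index the blocks by $\{0,1\}^J$. In round $j=1,\dots,J$, apply Lemma~\ref{lem:average}, conditionally on the numbers of hyperedges, to every two blocks whose indices differ only in coordinate $j$. Each attachment law stays constant on each block. After $J$ rounds, it is uniform on the union of all blocks. The total cost is $O(J2^Jr^{2/3})=O(n^{3/4}\log n)$. A further cost of $O(n^{3/4})$ makes the law uniform on $W^1\cup W^2$. Finally, $w$ differs from $\lceil nm_t\rceil$ by at most one, which costs $O(1)$.
\end{proof}

\begin{lemma}\label{lem:shape}
For admissible $(m,\Lambda)$, the set $Z(\HH_n(m,\Lambda))/n$ converges to a deterministic compact set $K^\circ(m,\Lambda)$. These sets have the following properties.
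\begin{itemize}
\item[{\rm(i)}] If $z^i\in K^\circ(m^i,\Lambda^i)$ for $i=1,2$, then $\frac{z^1+z^2}2\in K^\circ\big(\frac{m^1+m^2}2,\frac{\Lambda^1+\Lambda^2}2\big)$. In particular, each set is convex.
\item[{\rm(ii)}] If $z\in K^\circ(m,\Lambda)$ and $(m,\Lambda')$ is admissible, then some $z'\in K^\circ(m,\Lambda')$ satisfies $z'\le z$ and $\|z-z'\|\le\|\Lambda-\Lambda'\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $D_n(x;m,\Lambda)=\E\,\dist(nx,Z(\HH_n(m,\Lambda)))$. Apply Lemma~\ref{lem:pool} with $f(z)=-\|z-nx\|$, where $nx=n_1x^1+n_2x^2$. Packings of the two parts can be combined, so
\begin{equation}\label{eq:subadd}
D_n(x;m,\Lambda)\le D_{n_1}(x^1;m^1,\Lambda^1)+D_{n_2}(x^2;m^2,\Lambda^2)+Cn^{4/5}.
\end{equation}
By \citet[Theorem 23]{debruijn1952}, $D_n/n$ converges for every nonnegative sequence such that $D_{n_1+n_2}\le D_{n_1}+D_{n_2}+C(n_1+n_2)^{4/5}$ whenever $1/2\le n_1/n_2\le2$. Taking equal parameters in \eqref{eq:subadd} therefore shows that $d(x;m,\Lambda)=\lim D_n(x;m,\Lambda)/n$ exists. It is $1$-Lipschitz in $x$. Let $K^\circ(m,\Lambda)$ be its zero set, which contains $0$.

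The hyperedges form a Poisson process, and adding one changes the distance by at most $1$. The Poisson Poincar\'e inequality bounds the variance of the distance by $n\|\Lambda\|$. Hence $\dist(x,Z(\HH_n)/n)\to d(x)$, and the Lipschitz property makes this uniform on compact sets. The sets $Z(\HH_n)/n$ lie in one fixed compact box, which therefore contains $K^\circ$. It follows that every point of $K^\circ$ is within $o(1)$ of $Z(\HH_n)/n$. It also follows that $d=o(1)$ uniformly on $Z(\HH_n)/n$. Outside any neighborhood of $K^\circ$, the continuous function $d$ has a positive lower bound on the box. This proves Hausdorff convergence.

Property (i) follows from \eqref{eq:subadd} with $n_1=n_2\to\infty$. For (ii), couple the hypergraphs so that at most $n\|\Lambda-\Lambda'\|+o(n)$ hyperedges of the first are missing from the second. Delete these from a packing with count vector $nz+o(n)$, and pass to a limit point.
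\end{proof}

\section{Proofs for compatibility graphs}\label{app:graph}

Assume (A1) and (A2). For later use we allow empty types, with $m_t=N_t=0$. For a scarce template $\tau$ of length $\ell$, put
\begin{equation}\label{eq:Lambda}
\Lambda_\tau=\frac{\kappa_\tau}{\ell}\sum_{(t_1,\dots,t_\ell)\in\tau}m_{t_1}\cdots m_{t_\ell},
\end{equation}
where the sum is over the distinct rotations of $\tau$. Given the types, the expected number of cycles of template $\tau$ is $N\Lambda_\tau+o(N)$. We condition on the types in the next two proofs. For a set $S$ of potential edges, let $p(S)$ be the product of their probabilities.

\begin{lemma}\label{lem:couple}
The scarce cycles of $G_N$ can be coupled with the hyperedges of $\HH_N(m,\Lambda)$ so that the two collections, recorded by template and vertex set, differ in $o(N)$ members.
\end{lemma}

\begin{proof}
\textbf{Step 1: Conditional probabilities.}
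List the edge sets $E_1,E_2,\dots$ of all potential scarce cycles with positive probability. Let $I_i$ indicate that $E_i$ is present. Put $q_i=p(E_i)$ and $r_i=\Pr(I_i=1\mid I_1,\dots,I_{i-1})$. Let $R_i$ be the union of the earlier cycles that are present. Write $j\sim i$ if $j\ne i$ and $E_j\cap E_i\ne\emptyset$. Following \citet{riordan2022}, we claim that
\begin{equation}\label{eq:riordan}
r_i\ge q_i(1-Q_i),\qquad Q_i=\sum_{j\sim i}p\big(E_j\setminus(E_i\cup R_i)\big).
\end{equation}
We may assume $Q_i\le1$. Fix the history, and let $\Pr'$ be the product law with $R_i$ forced present. Among the earlier cycles found absent, let $D_0$ be the event that those edge-disjoint from $E_i$ are absent, and $D_1$ the event that the others are absent. Under $\Pr'$, the event $D_0$ is independent of $I_i$. Therefore
\[
r_i={\Pr}'(I_i=1\mid D_0\cap D_1)\ge{\Pr}'(I_i=1)\,{\Pr}'(D_1\mid I_i=1,D_0).
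\]
The first factor is at least $q_i$. Since $D_0$ is decreasing, Harris's inequality gives $\Pr'(I_j=1\mid I_i=1,D_0)\le p(E_j\setminus(E_i\cup R_i))$. A union bound proves \eqref{eq:riordan}.

\medskip\noindent\textbf{Step 2: Overlaps are negligible.}
Since $R_i\subseteq E(G_N)$,
\[
\E Q_i\le\sum_{j\sim i}\E\prod_{e\in E_j\setminus E_i}\big(p(\{e\})+1_{\{e\in E(G_N)\}}\big)\le2^k\sum_{j\sim i}p(E_j\setminus E_i).
\]
Fix the intersection $S=E_i\cap E_j$ and the length $\ell$ of $E_j$. The set $S$ is a nonempty proper subset of a cycle, so it spans at least $|S|+1$ vertices. There are thus $O(N^{\ell-|S|-1})$ choices of $E_j$. Each has $p(E_j)=O(N^{1-\ell})$, because it is scarce. Their total contribution is $O(1/(N^{|S|}p(S)))$, which is $o(1)$ by (A1). Hence $\max_i\E Q_i=o(1)$.

\medskip\noindent\textbf{Step 3: The coupling.}
With independent uniform variables $\xi_i$ on $[0,1]$, generate $I_i=1_{\{\xi_i\le r_i\}}$ in order, and put $I_i'=1_{\{\xi_i\le q_i\}}$. The $I_i'$ are independent. Using $\E r_i=q_i$ and $\sum_iq_i=O(N)$, we get
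\[
\sum_i\E|I_i-I_i'|=2\sum_i\E(q_i-r_i)_+\le2\sum_iq_i\,\E Q_i=o(N).
\]
Replacing each $I_i'$ by a Poisson variable with mean $q_i$ changes at most $\sum_iq_i^2=O(1)$ members in expectation. Each template now has a Poisson number of independent uniform cycles, with mean $N\Lambda_\tau+o(N)$. Identify the vertices of each type in the two models as far as their numbers allow. The vertex set of a uniform cycle and that of a hyperedge of $\HH_N$ with the same template then have laws at total variation distance $o(1)$. So $o(N)$ further changes give $\HH_N(m,\Lambda)$.
\end{proof}

For a vector $z$ indexed by all templates, let $z^\circ$ be its restriction to the scarce ones. Let $y_t(z)=\sum_\tau n_t(\tau)z_\tau$, where $n_t(\tau)$ is the number of positions of type $t$ in $\tau$. Define
\[
K(m,\Lambda)=\{z\ge0:\ z^\circ\in K^\circ(m,\Lambda),\ y(z)\le m\}.
\]
These sets are compact. They inherit properties (i) and (ii) of Lemma~\ref{lem:shape}, where in (ii) the abundant coordinates are left unchanged.

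\begin{lemma}\label{lem:graph}
The set $\{z(F)/N:F\text{ a plan of }G_N\}$ converges to $K(m,\Lambda)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Every plan is close to the limit set.}
By Lemmas~\ref{lem:shape} and \ref{lem:couple}, the vectors $z(F)^\circ/N$ are uniformly within $o(1)$ of $K^\circ$. Also $y_t(z(F))\le N_t$. By compactness, the vectors $z(F)/N$ are uniformly within $o(1)$ of $K$.

\medskip\noindent\textbf{Step 2: Abundant cycles occur in all large sets.}
Fix $\varepsilon>0$ and an abundant template $(t_1,\dots,t_\ell)$. Take disjoint sets $U_i$ of $r=\lfloor\varepsilon N/k\rfloor$ pairs of type $t_i$. Let $Y$ count the cycles whose $i$th vertex lies in $U_i$ for every $i$. Janson's inequality \citep[Theorem 2.18]{janson2000} gives $\Pr(Y=0)\le\exp\{-(\E Y)^2/(2\Sigma)\}$. Here $\Sigma$ is the expected number of ordered pairs of counted cycles, possibly equal, that share an edge. Classifying such pairs by their common edges gives
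\[
\frac{\Sigma}{(\E Y)^2}\le\sum_{S\ne\emptyset}\frac1{r^{v(S)}p(S)},
\]
where $S$ ranges over sets of edges of the template and $v(S)$ is the number of positions that $S$ touches. For the full cycle, $r^{v(S)}p(S)/N\to\infty$ by abundance. For a proper subset, the same follows from $v(S)\ge|S|+1$ and (A1). Thus $\Pr(Y=0)=e^{-\omega(N)}$. There are at most $(k+1)^N$ choices of the sets, so with probability tending to one every choice contains such a cycle.

\medskip\noindent\textbf{Step 3: Every point of the limit set is nearly attained.}
Let $z\in K$. Lemmas~\ref{lem:shape} and \ref{lem:couple} give disjoint scarce cycles with count vector $Nz^\circ+o(N)$, uniformly in $z$. Add $(\lfloor Nz_\tau\rfloor-\lceil2\varepsilon N\rceil)_+$ cycles of each abundant template $\tau$, one at a time. Whenever a cycle of template $\tau$ is to be added, the bound $y(z)\le m$ leaves at least $2\varepsilon N-o(N)$ unused pairs of every type in $\tau$. Step 2 then supplies the cycle. The final count vector is within $O(\varepsilon N)+o(N)$ of $Nz$, and $\varepsilon$ is arbitrary.
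\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
First assume (A2). Round each score up to a multiple of $\varepsilon$, and include the rounded score in the type. This changes the utility of every plan by at most $\varepsilon N$. The refined model satisfies (A1) and (A2), and the rounded outcome is a linear function of the refined template counts. By Lemma~\ref{lem:graph}, the normalized rounded outcomes converge to a compact convex set $\mathcal K_\varepsilon$. Any two sets $\mathcal K_\varepsilon$ and $\mathcal K_{\varepsilon'}$ are within distance $\varepsilon+\varepsilon'$. They therefore converge as $\varepsilon\to0$ to a compact convex set $\mathcal K$, which is the limit of the normalized original outcomes.

If a set is within distance $\eta$ of a convex set, then it is within $2\eta$ of its own convex hull. This proves \eqref{eq:convex} under (A2). In general, every subsequence has a further subsequence satisfying (A2), so \eqref{eq:convex} holds under (A1) alone.
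\end{proof}

This proof applies to all bounded scores, including negative ones. We use that extension in Lemma~\ref{lem:smooth}.

\section{Proofs of the fairness results}\label{app:fair}

For $y\in\R^T$, define $\bar\gamma(y)\in\R^M$ by $\langle\lambda,\bar\gamma(y)\rangle=\langle\theta(\lambda),y\rangle$. Write $y(F)=y(z(F))$. Then $\gamma(F)=\bar\gamma(y(F)/N)+o(1)$ uniformly over plans. Theorem~\ref{thm:convex} gives
\begin{equation}\label{eq:support}
\frac{\Opt(\theta)}N\to h(\theta)=\max_{(z,u)\in\mathcal K}\{u+\langle\theta,y(z)\rangle\},
\end{equation}
uniformly for $\theta$ in compact sets.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
\textbf{Step 1: Existence of multipliers.}
For every active template $\tau$, some point of $K$ has $z_\tau>0$. For abundant $\tau$ this follows from the definition of $K$. For scarce $\tau$, it holds because the expected number of hyperedges of that template that have distinct vertices and meet no other hyperedge is of order $N$. By convexity, there is $(z^+,u^+)\in\mathcal K$ with $z^+_\tau\ge a>0$ for all active $\tau$. Since cycles can be deleted from a plan, $K$ also contains $a$ times the unit vector of each active template.

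Given $\lambda$ and $j$, take an active template that contains level $j$. At each position, choose the protected feature whose points are nonnegative. The template remains active by (A3). Using only this template in \eqref{eq:support} gives $\Phi(\lambda)\ge a|\lambda_j|$. Thus $\Phi$ is coercive, and its minimizers form a nonempty compact set. Since $\mathcal K$ is compact and convex, the minimax theorem gives
\[
\min\Phi=\max\{u:(z,u)\in\mathcal K,\ \bar\gamma(y(z))=0\}.
\]
Let $(z^*,u^*)$ attain this maximum, and let $\lambda^*$ minimize $\Phi$.

\medskip\noindent\textbf{Step 2: The upper bound.}
Uniformly over plans, $u(F)/N+\langle\lambda^*,\gamma(F)\rangle\le u^*+o(1)$. Apply this to a feasible plan of \eqref{eq:single}, or average it over a feasible lottery of \eqref{eq:lottery}. Both values are at most $Nu^*+o(N)$.

\medskip\noindent\textbf{Step 3: A nearly calibrated plan with a reserve.}
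Fix $\varepsilon\in(0,1)$. By Theorem~\ref{thm:convex}, some plan has outcome
\[
N(1-\varepsilon)(z^*,u^*)+N\varepsilon(z^+,u^+)+o(N).
\]
From it, select a plan $F_0$ with $\lfloor N(1-\varepsilon)z^*_\tau\rfloor$ cycles of each template. This is possible with probability tending to one, because $z^+_\tau\ge a$ for active templates and $z^*_\tau=0$ for the others. We have $\gamma(F_0)=o(1)$ and $u(F_0)\ge Nu^*-O(\varepsilon N)-o(N)$. The remaining cycles form a reserve with at least $q=\lfloor\varepsilon aN/2\rfloor$ cycles of every active template.

\medskip\noindent\textbf{Step 4: Correcting the gaps.}
Choose one representative of each rotation class of active sequences of clinical types, and list each representative $q$ times. Assign protected features arbitrarily to all positions in the list. By (A3), each listed sequence becomes an active template, and no template occurs more than $q$ times. Every assignment can therefore be realized by distinct reserve cycles. Add these cycles to $F_0$, which does not decrease its utility.

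Let $s_j\ge q$ be the number of listed positions at level $j$, and suppose that $i_j$ of them receive $A=1$. The numbers $i_j\in\{0,\dots,s_j\}$ can be chosen separately for each level. The resulting gap is
\[
\gamma_j(F_0)+\frac{i_j}{|V_{1j}|}-\frac{s_j-i_j}{|V_{0j}|}.
\]
With probability tending to one, this is negative at $i_j=0$ and positive at $i_j=s_j$. It increases in steps of $1/|V_{0j}|+1/|V_{1j}|$. Choosing the value nearest zero at every level gives a feasible plan for \eqref{eq:single}. Randomizing between the two values that enclose zero gives a lottery with all expected gaps zero, which is feasible for \eqref{eq:lottery}. Letting $\varepsilon\to0$ proves both lower bounds. Finally, $\Phi(0)>0$, because a number of disjoint cycles of order $N$ can be chosen independently of the positive scores.
\end{proof}

The next lemma is where we use the joint convexity in Lemma~\ref{lem:shape}(i) for two different populations.

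\begin{lemma}\label{lem:smooth}
Assume {\rm(A1)}, {\rm(A2)}, and {\rm(A4)}. If $\|\theta\|_\infty\le B$ and $\|\eta\|_\infty\le B$, then
\[
h(\theta+\eta)+h(\theta-\eta)-2h(\theta)\le C_B\|\eta\|_\infty^2,
\]
where $C_B=b+2^{k+1}b^2U\|\Lambda\|$ and $U=\max_\tau g_\tau+k(1+2B)$.
\end{lemma}

\begin{proof}
For a family $\mu=(\mu_t)$ of score laws on $[-1-2B,1+2B]$, let $\val(\mu)$ be the limit of the maximum utility divided by $N$. Coupling the scores on the same graph gives
\begin{equation}\label{eq:W1}
|\val(\mu)-\val(\mu')|\le\max_tW_1(\mu_t,\mu_t'),
\end{equation}
where $W_1$ is the Wasserstein distance.

\medskip\noindent\textbf{Step 1: Approximate concavity in the score laws.}
Let $\mu^+$ and $\mu^-$ be two such families, with average $\bar\mu$. Write $\mu_t^\pm=\bar\mu_t\pm\zeta_t$, and let $e\le1$ be the largest total mass of the measures $|\zeta_t|$. We claim that
\begin{equation}\label{eq:semiconcave}
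\tfrac12\val(\mu^+)+\tfrac12\val(\mu^-)\le\val(\bar\mu)+2^kU\|\Lambda\|e^2.
\end{equation}
Rounding scores to a grid commutes with averaging and does not increase $e$. By \eqref{eq:W1}, we may therefore assume that all the laws have a common finite support.

Include the score in the type. The family $\mu^\pm$ gives refined frequencies $m^\pm_{(t,w)}=m_t\mu_t^\pm(w)$, and refined intensities $\Lambda^\pm$ by \eqref{eq:Lambda}. The family $\bar\mu$ gives frequencies $\bar m=(m^++m^-)/2$ and intensities that we call $\Lambda^0$. Put $\bar\Lambda=(\Lambda^++\Lambda^-)/2$. For a sequence $(t_1,\dots,t_\ell)$, expand
\[
\frac12\bigotimes_i(\bar\mu_{t_i}+\zeta_{t_i})+\frac12\bigotimes_i(\bar\mu_{t_i}-\zeta_{t_i})-\bigotimes_i\bar\mu_{t_i}.
\]
All terms with fewer than two factors $\zeta$ cancel, so this signed measure has $\ell_1$ norm at most $2^ke^2$. By \eqref{eq:Lambda}, $\|\bar\Lambda-\Lambda^0\|\le2^ke^2\|\Lambda\|$.

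Utility is the same linear function of the refined counts in all three models, and its coefficients are at most $U$ in absolute value. Choose maximizers $z^\pm\in K(m^\pm,\Lambda^\pm)$. By property (i), their average lies in $K(\bar m,\bar\Lambda)$. By property (ii), it is within $2^ke^2\|\Lambda\|$ of $K(\bar m,\Lambda^0)$. Lemma~\ref{lem:graph} now gives \eqref{eq:semiconcave}.

\medskip\noindent\textbf{Step 2: Points translate the score laws.}
Let $\mu_t$ and $\mu_t^\pm$ be the translates of $\nu_t$ by $\theta_t$ and $\theta_t\pm\eta_t$. Then $\val(\mu)=h(\theta)$ and $\val(\mu^\pm)=h(\theta\pm\eta)$. The density $\psi$ of $\mu_t$ satisfies $\int|\psi(x+s)-\psi(x)|\,dx\le b|s|$ by (A4). Hence $e\le b\|\eta\|_\infty$. If $\Psi$ is the distribution function of $\mu_t$ and $r=|\eta_t|$, then
\begin{align*}
W_1(\bar\mu_t,\mu_t)&=\frac12\int|\Psi(x+r)+\Psi(x-r)-2\Psi(x)|\,dx\\
&\le\frac12\int_0^r\!\!\int|\psi(x+s)-\psi(x+s-r)|\,dx\,ds\le\frac{br^2}2.
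\end{align*}
Combining this with \eqref{eq:W1} and \eqref{eq:semiconcave} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
\textbf{Step 1: Differentiability.}
Let $x$ be a subgradient of the convex function $h$ at $\theta$. Then $h(\theta-\eta)\ge h(\theta)-\langle x,\eta\rangle$, and Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:taylor}
0\le h(\theta+\eta)-h(\theta)-\langle x,\eta\rangle\le C_B\|\eta\|_\infty^2.
\end{equation}
Thus $h$ is differentiable, with $\nabla h(\theta)=x$. A differentiable convex function is continuously differentiable.

\medskip\noindent\textbf{Step 2: Near-optimal plans have the same rates.}
Fix $B\ge1$. Suppose that $\|\theta\|_\infty\le B$ and that $F$ is within $o(N)$ of optimal for $\theta$. Evaluating $F$ with the points $\theta+\eta$ and using \eqref{eq:support} and \eqref{eq:taylor}, we obtain
\[
\langle\eta,y(F)/N\rangle\le h(\theta+\eta)-h(\theta)+o(1)\le\langle\eta,\nabla h(\theta)\rangle+C_B\|\eta\|_\infty^2+o(1),
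\]
uniformly in such $\theta$ and in $\|\eta\|_\infty\le1$. Take $\eta$ to be $\pm s$ times a coordinate vector. Let $N\to\infty$ and then $s\to0$. This gives $y(F)/N=\nabla h(\theta)+o(1)$ uniformly in $\theta$, and proves (a). For $\theta=\theta(\lambda)$, the chain rule then gives $\gamma(F)=\nabla\Phi(\lambda)+o(1)$.

\medskip\noindent\textbf{Step 3: Optimal points.}
In (b), let $\theta(\lambda_N)$ be a point of $\Theta^*$ nearest to $\theta_N$. The plan $F_N$ is also within $o(N)$ of optimal for $\theta(\lambda_N)$. Since $\nabla\Phi(\lambda_N)=0$ and $\Theta^*$ is compact, Step 2 gives $\gamma(F_N)\to0$. Consequently $u(F_N)/N=\Phi(\lambda_N)-\langle\lambda_N,\gamma(F_N)\rangle+o(1)\to\min\Phi$.

\medskip\noindent\textbf{Step 4: Estimated points.}
The function minimized in (c) is convex, and it converges to $\Phi$ uniformly on compact sets. Choose a sphere about the origin on which $\Phi>\Phi(0)+1$. With probability tending to one, convexity places all empirical minimizers inside this sphere. Uniform convergence on the ball then shows that their distance from the minimizers of $\Phi$ tends to zero. The empirical group frequencies converge to $\rho_{aj}$, which proves (c).
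\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
All constants below depend only on the quantities listed in the theorem.

\medskip\noindent\textbf{Step 1: The lower bound.}
By \eqref{eq:taylor}, there is $C_1\ge1$ such that $\Phi(\lambda)\le\Phi(0)+\langle\Delta,\lambda\rangle+C_1\|\lambda\|_2^2$ for $\|\lambda\|_\infty\le1$. Since $\|\Delta\|_\infty\le1$, we may take $\lambda=-\Delta/(2C_1)$. This gives $\Phi(0)-\min\Phi\ge\|\Delta\|_2^2/(4C_1)$. The lower bound follows because $\Phi(0)\le1+\max_\tau g_\tau$.

\medskip\noindent\textbf{Step 2: Isolated choices between the groups.}
Now impose the additional assumptions. For each level $j$, fix an active type sequence whose second position is at level $j$. Consider its two versions, with $A=0$ and $A=1$ at that position. A \emph{$j$-fork} consists of one cycle of each version, such that the two share exactly their first vertex and meet no other cycle of length at most $k$. Distinct forks, including forks for different levels, are vertex-disjoint.

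In $\HH_N(m,\Lambda)$, let $\Lambda_0$ and $\Lambda_1$ be the intensities of the two versions. The expected number of pairs of such hyperedges that share exactly the designated vertex, and have no other repeated vertex, is at least $(1-o(1))N\Lambda_0\Lambda_1$. Given such a pair, no other hyperedge meets it with probability at least $\exp(-2k^2\|\Lambda\|/\min_tm_t)$. Adding or deleting one hyperedge changes the number of $j$-forks by at most $k$, so this number has variance $O(N)$. All templates are scarce, so Lemma~\ref{lem:couple} transfers the count to $G_N$. There is thus $a>0$ such that, with probability tending to one, we can choose $\lfloor aN\rfloor$ $j$-forks for each $j$, independently of the scores.

\medskip\noindent\textbf{Step 3: Curvature of $\Phi$.}
Let $\phi_j(\lambda)$ be the expected optimum of \eqref{eq:points} on one $j$-fork, with points $\theta(\lambda)$. The optimum on $G_N$ is the sum of the optima on the chosen forks and the optimum on the remaining graph. The latter is convex in $\lambda$. By the law of large numbers, $\Phi-a\sum_j\phi_j$ is convex.

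If $\|\theta(\lambda)\|_\infty\le g_0/k$, both cycles of a fork have positive adjusted utility. Then
\[
\phi_j(\lambda)=(\text{an affine function of }\lambda)+\E(S_1-S_0+\beta_j\lambda_j)_+,\qquad\beta_j=\rho_{0j}^{-1}+\rho_{1j}^{-1},
\]
where $S_0$ and $S_1$ are the sums of the scores at the unshared vertices of the two cycles. These sums are independent with a common density $\psi$. This density is supported in $[0,k]$ and has total variation at most $b$, so $\psi\le b$. The density of $S_1-S_0$ at $s$ therefore satisfies
\[
\int\psi(x)\psi(x+s)\,dx\ge\int\psi^2-b^2|s|\ge\frac1k-b^2|s|.
\]
Hence the second derivative of $\phi_j$ in $\lambda_j$ is at least $1/(2k)$ near zero. It follows that there are $c_1,r>0$ with
\[
\Phi(\lambda)\ge\Phi(0)+\langle\Delta,\lambda\rangle+c_1\|\lambda\|_2^2\qquad\text{for }\|\lambda\|_2\le r.
\]

\medskip\noindent\textbf{Step 4: The upper bound.}
If $\|\Delta\|_2\le c_1r$, then $\Phi\ge\Phi(0)$ on the sphere of radius $r$. By convexity, the minimum is attained in the ball, and so $\Phi(0)-\min\Phi\le\|\Delta\|_2^2/(4c_1)$. The forks also give $\Phi(0)\ge ag_0$, which proves the bound in this case. If $\|\Delta\|_2>c_1r$, then $\mathrm{PoF}\le1\le\|\Delta\|_2^2/(c_1r)^2$.
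\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
\textbf{Step 1: The graph.}
By \citet{marcus2015}, there are arbitrarily large simple cubic bipartite graphs $B_0$ whose second adjacency eigenvalue is at most $2\sqrt2$. Every cut $(U,U^c)$ of such a graph has at least $\eta\min(|U|,|U^c|)$ edges, where $\eta=(3-2\sqrt2)/2$. Let the sides be $X$ and $Y$, each of size $n$. Color $X$ red and $Y$ blue. Replace each edge $xy$ by a path $x,x',y',y$, with $x'$ blue and $y'$ red. The resulting bipartite graph $B$ has $4n$ nodes of each color.

Create one donor-patient pair at level $1$ for each edge of $B$, with any protected features such that both groups occur. Create one pair at level $2$ for each new node of $B$, with $A=1$ if the node is red and $A=0$ if it is blue. Each node is now associated with exactly three pairs: its incident edges and, for a new node, its own pair. Join these three pairs in a directed cycle. Since $B$ is simple and has no triangle, there are no other cycles of length at most $3$. Plans therefore correspond to independent sets of $B$.

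Each color class covers every pair at level $1$, and exactly one group at level $2$. A fair coin toss between the two classes thus has expected gap zero at both levels.

\medskip\noindent\textbf{Step 2: Large plans serve one group.}
Take an independent set of size $4n-d$. Let $S$ be its intersection with $X\cup Y$, and let $n_1$ and $n_0$ count its red and blue new nodes. Let $e_i$ count the edges of $B_0$ with exactly $i$ ends in $S$. Each subdivided edge contributes at most one new node, and it contributes none if both ends are in $S$. Hence $s=3n-n_0-n_1\ge e_2$. Also $3|S|=3n+e_2-e_0$, so
\[
d=s+\frac{e_0-e_2}3\ge\frac{2s+e_0}3\ge0.
\]
The color classes are therefore maximum plans. Moreover, $s\le3d/2$ and $e_0+e_2\le3d$.

Put $U=(S\cap X)\cup(Y\setminus S)$. The cut $(U,U^c)$ of $B_0$ has exactly $e_0+e_2$ edges, so $\min(|U|,|U^c|)\le3d/\eta$. Each selected red new node is adjacent to $Y\setminus S$, and each selected blue new node is adjacent to $X\setminus S$. Thus $n_1\le3|U|$ and $n_0\le3|U^c|$, which gives $\min(n_0,n_1)\le9d/\eta$. Consequently,
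\[
|\gamma_2|=\frac{3n-s-2\min(n_0,n_1)}{3n}\ge1-\Big(2+\frac{24}\eta\Big)\frac d{4n}\ge1-282\,\frac d{4n}.
\]
The relative loss of utility is $d/(4n)$, and the proposition follows.
\end{proof}

\end{document}
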